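\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,stmaryrd}
\usepackage{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\fix}{\operatorname{Fix}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\TD}{T_{\operatorname{DR}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}

\title{\textsc{Asymptotic orbits, nearest points\\
and the affine Douglas--Rachford algorithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

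\begin{document}
\maketitle

\begin{abstract}
\noindent
Bauschke, Lukens and Moursi proved that the Douglas--Rachford algorithm
converges strongly for two maximally monotone affine relations whose sum
has a zero. They also identified the limit and showed that the convergence
is linear in finite dimensions.

We give a short proof of their complete theorem. We project an arbitrary
fixed point onto the set of points whose orbits are asymptotic to the given
orbit. This one projection produces the limit and identifies it. The only
results quoted without proof are the projection theorem and Minty's theorem.
\end{abstract}

\section{Introduction}

Our standing assumptions are that
\[
\boxed{X \text{ is a real Hilbert space, and }
A,B\colon X\rightrightarrows X \text{ are maximally monotone.}}
\]
Write $J_A=(\Id+A)^{-1}$ and $R_A=2J_A-\Id$. To find a point in
$Z=(A+B)^{-1}(0)$, the \emph{Douglas--Rachford algorithm} \cite{DR,LM}
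iterates
\begin{equation}\label{e:T}
\TD=\Id-J_A+J_BR_A=\tfrac12(\Id+R_BR_A)
\end{equation}
and monitors the \emph{shadows} $J_A\TD^nx$. For affine $A$ and $B$ with
$Z\neq\varnothing$, Bauschke, Lukens and Moursi \cite[Theorem~5.1]{BLM}
proved that $\TD^nx$ converges strongly to the fixed point nearest to $x$.
They also proved that the shadows converge to the solution nearest to $x$
under a paramonotonicity and an orthogonality condition, and that both
sequences converge linearly when $X$ is finite-dimensional.

In the proofs known to us, each of these conclusions has its own apparatus.
For \emph{strong convergence}, one first translates $\TD$, its fixed point
set and the projector onto that set, so as to obtain a linear operator $L$.
The linear case is quoted in \cite{BLM} from work of Baillon, Bruck and
Reich (see \cite{BBR} and \cite[Proposition~5.27]{BC}). The simplest proof of
it that we know follows von Neumann's mean ergodic theorem; see Bartz,
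Bauschke and Gao \cite[Section~2]{BBG} for a recent version with variable
relaxation. There one shows that
$(\fix L)^\perp=\overline{\operatorname{ran}}\,(\Id-L)$, splits the starting
point orthogonally, and approximates one component from
$\operatorname{ran}(\Id-L)$. The \emph{limit of the shadows} comes from a
formula for the projector onto the sum of the primal and dual solution sets
\cite[Theorems~6.3 and~6.7]{BBHM}. \emph{Linear convergence} is deduced in
\cite{BLM} from a spectral theorem on matrix powers. It also follows from
an error bound \cite[Theorem~2.4 and Corollary~5.4]{BNP}, or from a norm
estimate for $L$ on $(\fix L)^\perp$ \cite[Section~2]{BOW}.

We work instead with a single set,
\[
C=\menge{y\in X}{\TD^ny-\TD^nx\to0}.
\]
It is closed, affine and invariant, so the point $c\in C$ nearest to a fixed
point $p$ is itself fixed. For a fixed point, membership in $C$ \emph{means}
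that $\TD^nx\to c$. Furthermore, the projection inequality
$\innp{x-c,p-c}\le0$ is \emph{symmetric} in $x$ and $p$. Read the other way
round, it says that $c$ is the fixed point nearest to $x$. One substitution
in this inequality identifies the limit of the shadows, and a maximum over a
ball in $C$ gives the linear rate. The reduction to the linear case, the
range identity, the orthogonal splitting and the projector formula are no
longer needed.

Finding a fixed point as a nearest point of an invariant convex set is an
old idea. It underlies the proofs of the mean ergodic theorem by Birkhoff
\cite{Bir} and Riesz \cite{Rie}, which use the convex hull of an orbit, and
it is the basic principle of invariant approximation \cite{Mei}. Our
contribution is its use on the set $C$, combined with the symmetric reading
of the projection inequality; we have not seen this argument elsewhere.

Section~\ref{s:aux} records the standard tools, and
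Section~\ref{s:it} contains the argument just described.
Section~\ref{s:AT} gives the little that we need from duality. The lemmas in
Sections~\ref{s:aux} and~\ref{s:AT} are known, and we prove them so that no
step is left to a reference. The theorem of \cite{BLM} is
Theorem~\ref{t:main} in Section~\ref{s:DR}.

Our terminology is that of \cite{BC}. An operator is \emph{affine} if its
graph is an affine subspace of $X\times X$, and \emph{nonexpansive} if it is
$1$-Lipschitz. Arrows denote norm convergence, and $y_n\to y$
\emph{linearly} if $\norm{y_n-y}\le M\mu^n$ for some $M\ge0$, some
$\mu\in[0,1[$ and all $n$.

\section{Auxiliary results}\label{s:aux}

When a set $E\subseteq X$ has exactly one point nearest to $x$, we denote
that point by $P_Ex$.

\begin{fact}[projection theorem]\label{f:proj}
Let $E\subseteq X$ be nonempty and let $x\in X$.
\begin{enumerate}
\item\label{f:proj:i}
If $E$ is closed and convex, then $c=P_Ex$ exists and
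\begin{equation}\label{e:proj}
(\forall e\in E)\quad\innp{x-c,e-c}\le0.
\end{equation}
\item\label{f:proj:ii}
For arbitrary $E$, if $c\in E$ satisfies \eqref{e:proj}, then $c=P_Ex$.
\end{enumerate}
\end{fact}
\begin{proof}
\ref{f:proj:i}: See \cite[Theorem~3.14]{BC}.
\ref{f:proj:ii}: By \eqref{e:proj},
$\norm{x-e}^2\ge\norm{x-c}^2+\norm{e-c}^2$.
\end{proof}

\begin{fact}[Minty]\label{f:minty}
The resolvent of a maximally monotone operator on $X$ is single-valued and
defined on all of $X$.
\end{fact}
\begin{proof}
See \cite{Min} or \cite[Chapters~21 and~23]{BC}.
\end{proof}

Thus \eqref{e:T} defines a map on $X$. The estimates below go back to Lions
and Mercier \cite{LM}.

\begin{lemma}\label{l:T}
The operators $J_A$ and $\TD$ are nonexpansive, and they are affine if $A$
and $B$ are. Moreover, $T=\TD$ satisfies
\begin{equation}\label{e:firm}
(\forall y\in X)(\forall p\in\fix T)\quad
\norm{Ty-p}^2+\norm{y-Ty}^2\le\norm{y-p}^2.
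\end{equation}
\end{lemma}
\begin{proof}
We have $\gra R_A=\menge{(a+u,a-u)}{(a,u)\in\gra A}$. Hence $R_A$ is affine
if $A$ is. It is nonexpansive because, for $(a,u)$ and $(a',u')$ in $\gra A$,
\[
\norm{(a-a')+(u-u')}^2-\norm{(a-a')-(u-u')}^2=4\innp{a-a',u-u'}\ge0.
\]
The same applies to $R_B$. Both properties pass to $R=R_BR_A$, to
$J_A=\tfrac12(\Id+R_A)$ and to $T=\tfrac12(\Id+R)$. If $p\in\fix T$, then
$Rp=p$. By the parallelogram law, the left side of \eqref{e:firm} equals
$\tfrac12\norm{y-p}^2+\tfrac12\norm{Ry-Rp}^2$, which is at most
$\norm{y-p}^2$.
\end{proof}

\section{Asymptotic orbits of an affine nonexpansive operator}\label{s:it}

The whole proof rests on the next result.

\begin{theorem}\label{t:key}
Let $T\colon X\to X$ be affine and nonexpansive with
$\fix T\neq\varnothing$, let $x\in X$ satisfy $T^{n+1}x-T^nx\to0$, and set
\begin{equation}\label{e:C}
C=\menge{y\in X}{T^ny-T^nx\to0}.
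\end{equation}
\begin{enumerate}
\item\label{t:key:i}
$C$ is a closed affine subspace, $x\in C$, and $T(C)\subseteq C$.
\item\label{t:key:ii}
$T^nx\to c=P_{\fix T}x$, and
\begin{equation}\label{e:key}
(\forall p\in\fix T)\quad\innp{x-c,p-c}\le0.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:key:i}: Clearly $x\in C$, and $C$ is affine because each $T^n$ is.
It is closed because $\limsup_n\norm{T^ny-T^nx}\le\norm{y-y'}$ for all
$y\in X$ and $y'\in C$. If $y\in C$, then
\[
T^n(Ty)-T^nx=(T^{n+1}y-T^{n+1}x)+(T^{n+1}x-T^nx)\to0,
\]
so $Ty\in C$.

\ref{t:key:ii}: Take any $p\in\fix T$ and set $c=P_Cp$. Then $Tc\in C$ and
$\norm{Tc-p}=\norm{Tc-Tp}\le\norm{c-p}$, so $Tc=c$ by uniqueness of the
nearest point. Now $c\in C$ says that $T^nx\to c$; in particular, $c$ does
not depend on $p$. Since $c=P_Cp$ and $x\in C$,
Fact~\ref{f:proj}\ref{f:proj:i} gives \eqref{e:key}. Hence $c=P_{\fix T}x$ by
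Fact~\ref{f:proj}\ref{f:proj:ii}.
\end{proof}

The usual compactness argument, applied on $C$, gives a rate.

\begin{corollary}\label{c:rate}
In Theorem~\ref{t:key}, suppose also that $X$ is finite-dimensional and that
$T$ satisfies \eqref{e:firm}. Then there exists $\mu\in[0,1[$ such that
$\norm{T^nx-c}\le\mu^n\norm{x-c}$ for all $n$.
\end{corollary}
\begin{proof}
Let $w$ maximize $\norm{Tw-c}$ over the nonempty compact set
$\menge{w\in C}{\norm{w-c}\le1}$, and let $\mu$ be the maximum. If $Tw=w$,
then $w=\lim T^nx=c$ and $\mu=0$. Otherwise \eqref{e:firm} gives
$\mu^2\le1-\norm{w-Tw}^2<1$. Since $C$ and $T$ are affine and $Tc=c$,
scaling about $c$ yields $\norm{Ty-c}\le\mu\norm{y-c}$ for every $y\in C$.
Apply this along the orbit of $x$, which lies in $C$.
\end{proof}

\begin{remark}
The constant $\mu$ is the same for all starting points. Indeed, it is the
norm of the linear part $L$ of $T$ on the subspace
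$C-c=\menge{v\in X}{L^nv\to0}$.
\end{remark}

\begin{remark}[nonlinear operators]
The proof of Theorem~\ref{t:key}\ref{t:key:ii} uses affinity only to know
that $C$ is convex. In fact, for \emph{any} nonexpansive $T\colon X\to X$
with a fixed point, $T^n\to P_{\fix T}$ pointwise if and only if, for every
$x$, we have $T^{n+1}x-T^nx\to0$ and the set \eqref{e:C} is convex.
Sufficiency has just been proved. For necessity, the first condition is
clear. With $c=P_{\fix T}x$, the set \eqref{e:C} is the intersection of the
convex sets $\menge{y\in X}{\norm{y-c}\le\norm{y-p}}$, $p\in\fix T$.
\end{remark}

\section{Primal and dual solutions}\label{s:AT}

The set of Attouch--Th\'era \emph{dual solutions} \cite{AT} is
$K=(A^{-1}+B^{-\ovee})^{-1}(0)$, where $B^{-\ovee}k=-B^{-1}(-k)$. By their
definitions, $Z$ and $K$ are the sets of first and of second coordinates of
the points in
\[
S=\menge{(z,k)\in X\times X}{k\in Az\text{ and }-k\in Bz}.
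\]
Up to a sign, $S$ is the extended solution set of Eckstein and Svaiter
\cite{ES}. A monotone operator $M$ is \emph{paramonotone} if $u\in Ma$,
$u'\in Ma'$ and $\innp{a-a',u-u'}=0$ together imply $u\in Ma'$ and
$u'\in Ma$. The following lemma and its proof are condensed from
\cite[Theorems~4.5 and~5.3, Corollary~5.5]{BBHM}.

\begin{lemma}\label{l:S}
The set $S$ has the following properties.
\begin{enumerate}
\item\label{l:S:i}
$(z,k)\in S$ if and only if $J_A(z+k)=z$ and $z+k\in\fix\TD$.
\item\label{l:S:ii}
If $A$ and $B$ are paramonotone, then $S=Z\times K$ and $(Z-Z)\perp(K-K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:S:i}: The inclusion $k\in Az$ means that $J_A(z+k)=z$. In that case
$\TD(z+k)=k+J_B(z-k)$, which equals $z+k$ exactly when $-k\in Bz$.

\ref{l:S:ii}: Let $(z,k)$ and $(z',k')$ be in $S$. The number
$\innp{z-z',k-k'}$ is nonnegative because $A$ is monotone, and nonpositive
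because $B$ is monotone. So it vanishes, and paramonotonicity gives
$(z',k)\in S$. Hence $S=Z\times K$, and the inner product vanishes for all
$z,z'\in Z$ and $k,k'\in K$.
\end{proof}

\section{The Douglas--Rachford algorithm for affine relations}\label{s:DR}

We now add the assumptions that
\[
\boxed{A\text{ and }B\text{ are affine, and }Z\neq\varnothing.}
\]

\begin{theorem}[{Bauschke--Lukens--Moursi \cite[Theorem~5.1]{BLM}}]
\label{t:main}
For every $x\in X$ we have:
\begin{enumerate}
\item\label{t:main:i}
$\TD^nx\to P_{\fix\TD}x$.
\item\label{t:main:ii}
If $A$ and $B$ are paramonotone and $K\perp(Z-Z)$, then
$J_A\TD^nx\to P_Zx$. For paramonotone $A$ and $B$, the condition
$K\perp(Z-Z)$ holds whenever $\zer A\cap\zer B\neq\varnothing$.
\item\label{t:main:iii}
If $X$ is finite-dimensional, then $\TD^nx\to P_{\fix\TD}x$ and
$J_A\TD^nx\to J_AP_{\fix\TD}x$, both linearly.
\end{enumerate}
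\end{theorem}
\begin{proof}
\ref{t:main:i}: By Lemma~\ref{l:T}, $\TD$ is affine and nonexpansive. Since
$Z\neq\varnothing$, Lemma~\ref{l:S}\ref{l:S:i} provides a fixed point $p$.
Summing \eqref{e:firm} along the orbit of $x$ gives
$\sum_n\norm{\TD^nx-\TD^{n+1}x}^2\le\norm{x-p}^2$. Thus
Theorem~\ref{t:key} applies, and $\TD^nx\to c=P_{\fix\TD}x$.

\ref{t:main:ii}: Set $z=J_Ac$ and $k=c-z$. Then $J_A\TD^nx\to z$ by
continuity, and $(z,k)\in S$ by Lemma~\ref{l:S}\ref{l:S:i}. Let $z'\in Z$.
By Lemma~\ref{l:S}, $(z',k)\in S$ and so $z'+k\in\fix\TD$. From
\eqref{e:key} and $k\perp(Z-Z)$ we obtain
\begin{equation}\label{e:shadow}
\innp{x-z,z'-z}=\innp{x-c,(z'+k)-c}+\innp{k,z'-z}\le0.
\end{equation}
Hence $z=P_Zx$ by Fact~\ref{f:proj}\ref{f:proj:ii}. If $A$ and $B$ have a
common zero, then $0\in K$, so $K\subseteq K-K$ is orthogonal to $Z-Z$ by
Lemma~\ref{l:S}\ref{l:S:ii}.

\ref{t:main:iii}: By Lemma~\ref{l:T} and Corollary~\ref{c:rate}, there
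exists $\mu\in[0,1[$ such that
$\norm{J_A\TD^nx-J_Ac}\le\norm{\TD^nx-c}\le\mu^n\norm{x-c}$ for all $n$.
\end{proof}

\begin{remark}
Suppose that $A$ and $B$ are paramonotone, drop the condition
$K\perp(Z-Z)$, and take any $k_0\in K$. Since $k-k_0\perp(Z-Z)$, the identity
in \eqref{e:shadow} gives $\innp{x-k_0-z,z'-z}\le0$. Therefore
$J_A\TD^nx\to P_Z(x-k_0)$, in agreement with \cite[Theorem~6.7(i)]{BBHM}.
\end{remark}

\end{document}
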